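# Joint Parameter and State Estimation with a Supervisory Multi-Observer: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Meijer et al. for the statically sampled supervisory observer of a noisy discrete-time nonlinear system. The hypotheses are theirs: a compact parameter set, bounded signals, observers with a robust Lyapunov function, and persistent excitation. The proof treats the reciprocal of time as one more small perturbation, alongside the sampling error and the noise. It shows that the estimation errors vanish with these perturbations, and it constructs a single gain function at the end. No input-to-state stability theorem or Lipschitz estimate is needed. We require a positive forgetting factor unless the excitation window has length one, and an example shows that the original statement is false without this condition. A version of the guarantee for dynamic sampling follows when the system is excited at the end of every sampling interval.

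## I. Introduction

Many models contain unknown parameters and unmeasured states, and both must be recovered from the same noisy output. Treating the parameters as extra states tends to destroy the structure on which observer designs rely. The *supervisory observer* of Chong, Nešić, Postoyan and Kuhlmann [2] keeps that structure. It runs one state observer for each of finitely many parameter values and trusts the one with the smallest discounted output error. Later work considers automatic sampling [3] and slowly varying parameters [4], and a related architecture serves to tune observer gains [5]. Meijer et al. [1] treat discrete-time systems with bounded noise. Their main result, [1, Theorem 1], says that with enough observers and persistence of excitation (PE), the estimates reach any prescribed margin, up to noise-dependent terms.

The proof in [1], which is the only one we know, follows the pattern of [2], [3]. A first lemma obtains an input-to-state stability (ISS) estimate from the Lyapunov theorem of Jiang and Wang [6]. A second lemma carries that estimate through the output map and the discounted sum, using Lipschitz constants, Young's inequality and a splitting of the transient. The resulting gains are then inverted, composed and separated to fit the margins.

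In this paper, the theorem is proved without carrying estimates through the scheme. Let the noise, the distance from the true parameter to the nearest sample, and $1/k$ tend to zero *together*, where $k$ is time. The discounted output error of the nearest observer then tends to zero by dominated convergence. This forces the errors of the selected observer to zero. Since these errors are also bounded, their worst case is dominated by one gain function, which supplies the convergence time, the number of observers and all four noise gains at once.

The conclusion is slightly stronger than that of [1]. The output map need only be continuous, and the state bound holds after a uniform finite time. As in the proof in [1], the gains do not depend on the margins. Our gain is defined through a supremum, so the estimates of [1] remain more useful for numerical design. We exclude one case allowed in [1], a zero forgetting factor with a PE window longer than one step, because the statement is false there.

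Three ingredients are borrowed. The comparison of the selected observer with the nearest one through PE is from [2] and [1]. The two-case Lyapunov argument is the classical one for ultimate boundedness, cf. [6], [7]. Obtaining a comparison function by averaging a worst case is also standard, cf. [8], [9]. All three are proved here. The contribution is the joint limit, which replaces the ISS estimate and the upper bound on the monitoring signals.

Section II fixes the setting, and Section III states the main theorem. Section IV applies it to dynamic sampling. Section V gives the counterexample, and Section VI concludes. The proofs are in the Appendix.

**Notation.** We fix a $p$-norm $\|\cdot\|$. The closed ball with centre $\xi$ and radius $r$ is $\mathbb B(\xi,r)$, and $\mathbb B_r=\mathbb B(0,r)$. The class $\mathcal K_\infty$ consists of the continuous increasing bijections of $[0,\infty)$. Of a $\mathcal{KL}$-function $\rho$ we use only that $\rho(r,s)\to0$ as $s\to\infty$. We put $0^0=1$ and $\sup\emptyset=0$.

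## II. Problem definition

The plant is

$$x_{k+1}=f(x_k,p,u_k,v_k),\qquad y_k=h(x_k,p,u_k,w_k),\qquad k\in\mathbb N, \tag{1}$$

with state $x_k$, known input $u_k$, measured output $y_k$ and unknown noises $v_k,w_k$, all finite-dimensional. The map $h$ is continuous. The assumptions are numbered as in [1].

**Assumption 1.** There are $\Delta_u,\Delta_v,\Delta_w\ge0$ with $\|u_k\|\le\Delta_u$, $\|v_k\|\le\Delta_v$ and $\|w_k\|\le\Delta_w$ for all $k$.

**Assumption 2.** The unknown constant parameter $p$ lies in a known compact set $\mathbb P\subset\mathbb R^{n_p}$.

**Assumption 3.** For all $\Delta_x,\Delta_u,\Delta_v,\Delta_w\ge0$ there is $K_x>0$ such that every solution of (1) with $p\in\mathbb P$, $\|x_0\|\le\Delta_x$ and signals as in Assumption 1 stays in $\mathbb B_{K_x}$.

The aim is to estimate $p$ and $x_k$ with an accuracy governed by the actual noise levels

$$\bar v:=\sup_k\|v_k\|,\qquad \bar w:=\sup_k\|w_k\|.$$

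## III. Supervisory observer: static sampling policy

This section recalls the scheme of [1] and states its guarantee.

### A. Multi-observer

Given samples $\hat p_1,\dots,\hat p_N\in\mathbb P$, observer $i$ is

$$\hat x_{i,k+1}=\hat f(\hat x_{i,k},\hat p_i,u_k,y_k),\qquad \hat y_{i,k}=h(\hat x_{i,k},\hat p_i,u_k,0). \tag{2}$$

Its errors are $\tilde p_i:=\hat p_i-p$, $\tilde x_{i,k}:=\hat x_{i,k}-x_k$ and $\tilde y_{i,k}:=\hat y_{i,k}-y_k$. The parameter errors lie in the compact set $\mathbb D:=\mathbb P-\mathbb P$. A *static sampling policy* provides samples for each $N$ such that

$$\lim_{N\to\infty}\ \max_{q\in\mathbb P}\ \min_i\|\hat p_i-q\|=0. \tag{3}$$

**Assumption 4.** There are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, a function $V$, and a continuous function $\sigma\ge0$ with $\sigma(0,0,0,x,u)=0$ for all $x,u$, such that

$$\alpha_1(\|\tilde x\|)\le V(\hat p,\tilde x)\le\alpha_2(\|\tilde x\|), \tag{4}$$

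$$V(\hat p,\tilde x^+)\le V(\hat p,\tilde x)-\alpha_3(\|\tilde x\|)+\sigma(\hat p-p,v,w,x,u) \tag{5}$$

for all $p,\hat p\in\mathbb P$ and all $\tilde x,x,u,v,w$. Here $\tilde x^+:=\hat f(x+\tilde x,\hat p,u,h(x,p,u,w))-f(x,p,u,v)$ is the next state error.

### B. Supervisor

Fix a forgetting factor $\lambda\in[0,1)$. The monitoring signals and the selected index are

$$\mu_{i,k}:=\sum_{\ell=1}^{k}\lambda^{\ell-1}\|\tilde y_{i,k-\ell}\|^2,\qquad \pi_k\in\arg\min_i\mu_{i,k}, \tag{6}$$

with ties broken arbitrarily. The estimates at time $k$ are $\hat p_{\pi_k}$ and $\hat x_{\pi_k,k}$.

Given bounds $\Delta_{\tilde x},\Delta_x,\Delta_u,\Delta_v,\Delta_w\ge0$, a *run* is a solution of (1), (2) and (6) with $\|x_0\|\le\Delta_x$, with $\|\tilde x_{i,0}\|\le\Delta_{\tilde x}$ for all $i$, and with signals as in Assumption 1. The parameter $p\in\mathbb P$, the number $N$ and the samples are arbitrary.

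**Assumption 5.** For each choice of the five bounds there are $\alpha_{\tilde y}\in\mathcal K_\infty$ and an integer $N_{\rm pe}\ge1$ such that, under a suitable input, the runs satisfy

$$\sum_{\ell=1}^{N_{\rm pe}}\|\tilde y_{i,k-\ell}\|^2\ge\alpha_{\tilde y}(\|\tilde p_i\|)\quad\text{for all } i \tag{7}$$

at every time $k\ge N_{\rm pe}$.

A run is *excited at time $k$* if $k\ge N_{\rm pe}$ and (7) holds. The theorem covers every such run, however its input was chosen.

### C. Convergence guarantees

**Theorem 1.** *Suppose Assumptions 1–5 hold, fix the five bounds, and suppose that $\lambda>0$ or $N_{\rm pe}=1$. There are $K_{\tilde x}>0$ and $g\in\mathcal K_\infty$ with the following properties.*

*(a) Every run satisfies $\|\tilde x_{i,k}\|\le K_{\tilde x}$ for all $i$ and $k$.*

*(b) Every run that is excited at time $k$ satisfies*

$$\max\{\|\tilde p_{\pi_k}\|,\|\tilde x_{\pi_k,k}\|\}\le g(\delta_k),\qquad \delta_k:=\max\Big\{\tfrac1k,\ \min_i\|\tilde p_i\|,\ \bar v,\ \bar w\Big\}. \tag{8}$$

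*(c) For any sampling policy satisfying (3) and any margins $\nu_{\tilde p},\nu_{\tilde x}>0$, there are integers $N^\star$ and $M$ such that every run that uses this policy with $N\ge N^\star$, and is excited at all times from $N_{\rm pe}$ on, satisfies*

$$\|\tilde p_{\pi_k}\|\le\nu_{\tilde p}+g(\bar v)+g(\bar w),\qquad \|\tilde x_{\pi_k,k}\|\le\nu_{\tilde x}+g(\bar v)+g(\bar w),\qquad k\ge M. \tag{9}$$

Parts (a) and (c) give [1, Theorem 1] with all four noise gains equal to $g$. That theorem asserts the second inequality in (9) only for the upper limit as $k\to\infty$.

The condition on $\lambda$ says that $\lambda^{N_{\rm pe}-1}>0$. The proof in [1] needs it as well, since it inverts the function $\lambda^{N_{\rm pe}-1}\alpha_{\tilde y}$.

## IV. Supervisory observer: dynamic sampling policy

The second scheme of [1] restarts the static one on shrinking parameter sets. Since (8) holds for arbitrary samples, it can be applied between restarts. The proof of Theorem 1 does not use this section.

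### A. Dynamic sampling policy

Fix the five bounds, and let $K_{\tilde x}$ be the constant constructed in the proof of Theorem 1. A restart may begin from larger initial conditions than the original ones. In this section we therefore take $N_{\rm pe}$, $\alpha_{\tilde y}$ and the gain $g$ constructed in that proof for the *enlarged bounds* $(K_{\tilde x},K_x,\Delta_u,\Delta_v,\Delta_w)$. Put $b:=g(\bar v)+g(\bar w)$.

Let $\mathbb P_0:=\mathbb P$ lie in a ball of radius $\Delta_0>0$. Choose a zooming factor $\alpha\in(0,1)$ and a period $M_d$, and put $\Delta_m:=\alpha^m\Delta_0$ and $k_m:=mM_d$. During stage $m$, that is, for $k_m\le k<k_{m+1}$, the observers use samples $\hat p_{i,m}\in\mathbb P_m$. As in [1], these are assumed to satisfy

$$\max_{q\in\mathbb P_m}\min_i\|\hat p_{i,m}-q\|\le\rho(\Delta_m,N) \tag{10}$$

for a fixed $\rho\in\mathcal{KL}$.

The observer states carry over between stages, and the monitoring signals are reset. Thus, for $k_m<k\le k_{m+1}$, the sum in (6) stops at $\ell=k-k_m$, and the parameter estimate is $\hat p(k):=\hat p_{\pi_k,m}$. The next set is

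$$\mathbb P_{m+1}:=\mathbb P_m\cap\mathbb B\big(\hat p(k_{m+1}),\,\Delta_{m+1}+b\big). \tag{11}$$

A run of this scheme is *excited in every stage* if, for each $m$, (7) holds at $k=k_{m+1}$ with $\tilde p_i=\hat p_{i,m}-p$.

### B. Convergence guarantees

**Theorem 2.** *Suppose Assumptions 1–5 hold and that $\lambda>0$ or $N_{\rm pe}=1$. For the scheme above there are $K'>0$ and $\Gamma\in\mathcal K_\infty$ with the following property. For every $\nu>0$ there are integers $N^\star,M^\star,m^\star$ such that, if $N\ge N^\star$ and $M_d\ge M^\star$, every run that is excited in every stage satisfies $\|\tilde x_{i,k}\|\le K'$ for all $i,k$, and*

$$\|\hat p(k)-p\|\le\nu+2b,\qquad\|\tilde x_{\pi_k,k}\|\le\Gamma(\nu+2b),\qquad k\ge(m^\star+1)M_d. \tag{12}$$

To obtain bounds of the form in [1, Theorem 2], take $\nu=\min\{\nu_{\tilde p},\Gamma^{-1}(\nu_{\tilde x})/3\}$ and use

$$\Gamma(\nu+2b)\le\Gamma(3\nu)+\Gamma(6g(\bar v))+\Gamma(6g(\bar w)).$$

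**Remark 1.** Theorem 2 differs from the wording of [1, Theorem 2] in three respects. Excitation in every stage, which the proof in [1] also uses, is an explicit hypothesis. The noise term in the parameter bound is twice the one in the radius (11). Finally, the convergence time depends on $M_d$, which Section V shows to be unavoidable.

## V. Case study

Take $\mathbb P=[0,1]$ and the scalar plant and observers

$$x_{k+1}=1-x_k,\qquad y_k=(x_k,\,px_k),\qquad \hat x_{i,k+1}=1-y_k^{(1)},$$

where $y_k^{(1)}$ is the first output. Input and noise do not enter, and Assumptions 1–3 hold. The state error vanishes after one step, so Assumption 4 holds with $V=|\tilde x|$, $\alpha_1=\alpha_2=\alpha_3=\mathrm{id}$ and $\sigma=0$. For $k\ge1$ we have $\tilde y_{i,k}=(0,\tilde p_ix_k)$. Since $x_k^2+x_{k+1}^2\ge\frac12$, Assumption 5 holds for every input, with $N_{\rm pe}=3$ and $\alpha_{\tilde y}(r)=r^2/2$.

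Let $p=0$, $x_0=0$ and $\bar v=\bar w=0$, and use uniform grids that include both endpoints. All output errors vanish at even times $k\ge2$. If $\lambda=0$, all monitoring signals therefore vanish at odd times $k\ge3$, and the supervisor may select the sample $1$. The parameter error then equals $1$ infinitely often, for every $N\ge2$. Hence the condition on $\lambda$ cannot be removed from Theorem 1.

Now use the dynamic scheme with any $\lambda$, with $\Delta_0=\alpha=\frac12$, and with $M_d$ even. All monitoring signals vanish at time $M_d+1$. The supervisor may then select the right endpoint of $\mathbb P_1$, which is at least $\frac14$. So the convergence time in Theorem 2 cannot be independent of $M_d$.

## VI. Conclusions

Under the assumptions of [1] and the condition $\lambda^{N_{\rm pe}-1}>0$, convergence of the statically sampled supervisory observer follows from an elementary Lyapunov bound and dominated convergence. Counting $1/k$ among the perturbations turns the margins, the convergence time and the noise gains into the single inequality (8). The argument gives existence only, and finding sharp values of $N^\star$ and $M$ remains a separate problem.

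## Appendix

### Proof of Theorem 1

Put $\delta_{i,k}:=\max\{1/k,\|\tilde p_i\|,\bar v,\bar w\}$, so that $\delta_k=\min_i\delta_{i,k}$. Limits below are taken along *arbitrary sequences* of runs, indices $i$ and times $k$. The run, including $p$ and $N$, may change from term to term, while the five bounds stay fixed. This is what makes the conclusions uniform.

**Step 1: one observer.** Along any run, the arguments of $\sigma$ lie in the compact set

$$C:=\mathbb D\times\mathbb B_{\Delta_v}\times\mathbb B_{\Delta_w}\times\mathbb B_{K_x}\times\mathbb B_{\Delta_u}.$$

Let $s>0$ be an upper bound for $\sigma$ along the trajectory of observer $i$. Put $V_k:=V(\hat p_i,\tilde x_{i,k})$ and $c(s):=\alpha_2(\alpha_3^{-1}(2s))+s$.

If $\alpha_3(\|\tilde x_{i,k}\|)\ge2s$, then (5) gives $V_{k+1}\le V_k-s$. Otherwise, (4) and (5) give $V_{k+1}\le V_k+s\le c(s)$. By induction and (4),

$$\alpha_1(\|\tilde x_{i,k}\|)\le V_k\le\max\{\alpha_2(\|\tilde x_{i,0}\|)-ks,\ c(s)\}. \tag{13}$$

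Taking $s=s_0:=1+\max_C\sigma$ proves (a), with $K_{\tilde x}:=\alpha_1^{-1}(\max\{\alpha_2(\Delta_{\tilde x}),c(s_0)\})$.

We claim that

$$\delta_{i,k}\to0\quad\Longrightarrow\quad\tilde x_{i,k}\to0\ \text{ and }\ \tilde y_{i,k}\to0. \tag{14}$$

Fix any $s>0$. The function $\sigma$ is uniformly continuous on $C$ and vanishes when its first three arguments do. So, once $\delta_{i,k}$ is small enough, $s$ bounds $\sigma$ along the whole trajectory, and also $ks\ge\alpha_2(\Delta_{\tilde x})$. Then (13) gives $\alpha_1(\|\tilde x_{i,k}\|)\le c(s)$. As $c(s)$ can be made arbitrarily small, $\tilde x_{i,k}\to0$.

By (a), the output error

$$\tilde y_{i,k}=h(x_k+\tilde x_{i,k},\,p+\tilde p_i,\,u_k,\,0)-h(x_k,p,u_k,w_k)$$

is a difference of two values of $h$ on a fixed compact set. It is therefore bounded uniformly over all runs, and uniform continuity of $h$ on that set completes (14).

**Step 2: the supervisor.** Take a sequence of runs, each excited at its time $k$, with $\delta_k\to0$. In each run let $i$ index a sample nearest to $p$. For every fixed $\ell$ we have $\delta_{i,k-\ell}\to0$, and so $\tilde y_{i,k-\ell}\to0$ by (14). The output errors are uniformly bounded and $\sum_\ell\lambda^{\ell-1}<\infty$, so dominated convergence in (6) gives $\mu_{i,k}\to0$.

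The first $N_{\rm pe}$ weights in (6) are at least $\lambda^{N_{\rm pe}-1}>0$. By (7) and the selection rule,

$$\lambda^{N_{\rm pe}-1}\alpha_{\tilde y}(\|\tilde p_{\pi_k}\|)\le\mu_{\pi_k,k}\le\mu_{i,k}\to0 .$$

Thus $\tilde p_{\pi_k}\to0$, and hence $\delta_{\pi_k,k}\to0$. The observer selected at time $k$ has used the same sample since time $0$, so (14) applies to it and gives $\tilde x_{\pi_k,k}\to0$.

**Step 3: the gain.** It remains to turn this limit into a bound.

**Lemma 1.** *Let $E$ and $\delta$ be non-negative functions on a set. Suppose $E$ is bounded and tends to zero along every sequence on which $\delta$ does. Then $E\le g(\delta)$ for some $g\in\mathcal K_\infty$ with $g(t)\ge t$.*

*Proof.* The function $G(t):=\sup\{E:\delta\le t\}$ is bounded and non-decreasing, and $G(0)=G(0+)=0$ by hypothesis. Put $g(0):=0$ and, for $t>0$,

$$g(t):=t+\frac1t\int_t^{2t}G(r)\,dr=t+\int_1^2G(t\tau)\,d\tau .$$

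The first expression is continuous in $t>0$. The second is strictly increasing and lies between $t+G(t)$ and $t+G(2t)$. Hence $g\in\mathcal K_\infty$ and $g(t)\ge\max\{t,G(t)\}$. $\square$

Apply the lemma to the set of pairs consisting of a run and a time $k$ at which it is excited. Let $E$ be the left side of (8), and let $\delta=\delta_k$. Then $E\le\max\{\operatorname{diam}\mathbb P,K_{\tilde x}\}$, and Step 2 is the remaining hypothesis. This proves (b).

For (c), put $\varepsilon:=g^{-1}(\min\{\nu_{\tilde p},\nu_{\tilde x}\})$ and take $M\ge\max\{1/\varepsilon,N_{\rm pe}\}$. By (3), choose $N^\star$ such that $\min_i\|\tilde p_i\|\le\varepsilon$ for all $p\in\mathbb P$ and $N\ge N^\star$. For such $N$ and all $k\ge M$,

$$g(\delta_k)\le g(\max\{\varepsilon,\bar v,\bar w\})\le g(\varepsilon)+g(\bar v)+g(\bar w),$$

and (9) follows from (8). $\blacksquare$

### Proof of Theorem 2

Keep $C$, $s_0$ and $c$ from Step 1, for the original bounds. Lemma 1 gives $\kappa\in\mathcal K_\infty$ with $\sigma\le\kappa(\max\{\|\tilde p\|,\|v\|,\|w\|\})$ on $C$. Put $\psi:=\alpha_1^{-1}\circ\alpha_2\ge\mathrm{id}$ and $\gamma:=\alpha_1^{-1}\circ c$. Choose, in this order:

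- $m^\star\ge1$ with $2\Delta_{m^\star}\le\nu$;
- $N^\star$ with $g(\rho(\Delta_m,N))\le\Delta_{m+1}$ for all $m<m^\star$ and $N\ge N^\star$;
- $M^\star\ge N_{\rm pe}$ with $g(1/M^\star)\le\Delta_{m^\star}$ and $M^\star\min\{s_0,\kappa(\nu)\}\ge\alpha_2(K_{\tilde x})$.

*Boundedness.* Samples are constant during a stage, so (13) applies from the start of each stage. Suppose an observer starts a stage with error norm $r\le K_{\tilde x}$, and that $\sigma\le s$ during the stage, where $s\ge\min\{s_0,\kappa(\nu)\}$. Then

$$\|\tilde x_{i,k}\|\le\max\{\psi(r),\gamma(s)\}\ \text{ during the stage},\qquad\|\tilde x_{i,k_{m+1}}\|\le\gamma(s). \tag{15}$$

Take $s=s_0$. Since $\Delta_{\tilde x}\le K_{\tilde x}$ and $\gamma(s_0)\le K_{\tilde x}$, induction shows that every stage starts with errors at most $K_{\tilde x}$. All errors are therefore at most $K':=\psi(K_{\tilde x})$.

*Parameter estimate.* After a time shift, each stage is now the beginning of a static run for the enlarged bounds. That run is excited at time $M_d$, and its noise levels are at most $\bar v$ and $\bar w$. If $m<m^\star$ and $p\in\mathbb P_m$, then (8) and (10) give

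$$\|\hat p(k_{m+1})-p\|\le g\big(\max\{1/M_d,\ \rho(\Delta_m,N),\ \bar v,\ \bar w\}\big)\le\Delta_{m+1}+b,$$

so $p\in\mathbb P_{m+1}$. By induction, $p\in\mathbb P_{m^\star}$. This set has diameter at most $\nu+2b$ and contains all samples of the stages $m\ge m^\star$. This proves the first bound in (12).

*State estimate.* Since $b\ge\bar v+\bar w$, we may take $s=\kappa(\nu+2b)$ in (15) for every observer and every stage $m\ge m^\star$. Each stage $m\ge m^\star+1$ thus starts with errors at most $\gamma(s)$, and its errors never exceed $\psi(\gamma(s))$. This is the second bound in (12), with $\Gamma:=\psi\circ\gamma\circ\kappa$. $\blacksquare$
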